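\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Instability of the Standard Gaussian under the Kernel-Density Radon--Wasserstein Flow with Gaussian Kernel\\ in Dimension $d\geq2$}
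\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kernel-Density Radon--Wasserstein (KDRW) flow of Hess-Childs, Slep\v{c}ev, and Xu is a sampling dynamics built from kernel estimates of one-dimensional projections. They proved long-time convergence for its companion, the Regularized Radon--Wasserstein flow. We show that their theorem cannot be extended to the KDRW flow, even for the standard Gaussian target. In every dimension $d\geq2$, for the Gaussian kernel of any fixed bandwidth and any fixed regularization $\varepsilon>0$, this target is a stationary state with infinitely many unstable eigenvalues. For a generic smooth deformation of the target, however small, the solution does not converge weakly to it. The $n$-particle system, from almost every initial configuration, exceeds an error threshold independent of $n$ at arbitrarily late times. Started from exact i.i.d.\ samples, it first does so at a time of order $\log n$. The threshold is not explicit and may be very small. The proof computes the trace of the linearized operator on each space of spherical harmonics, and shows that the complex zeros of the denominator in the velocity force infinitely many of these traces to have the wrong sign.
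\end{abstract}

\begin{quote}
\textbf{MSC 2020 Classes:} 35B35, 35Q62, 47B10, 65C35, 82C22
\end{quote}

\section{Introduction}

Interacting-particle samplers approximate a distribution $\pi\propto e^{-U}$ by moving a cloud of points with a velocity computed from the cloud and from $\nabla U$. Their justification usually has two parts. One shows that the particles follow a continuum equation when there are many of them, and that solutions of this equation approach $\pi$. For Stein Variational Gradient Descent (SVGD) \cite{LW16,LLN19}, the second part rests on the decay of the Kullback--Leibler (KL) divergence.

Hess-Childs, Slep\v{c}ev, and Xu \cite{HSX26} recently proposed two samplers that use only one-dimensional projections, and whose cost per step is linear in both the dimension and the number of particles. Let $R^\theta$ denote projection onto the direction $\theta$. The first sampler discretizes the Kernel-Density Radon--Wasserstein (KDRW) flow
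\begin{equation}\label{eq:KDRW}
\partial_t\rho+\nabla\cdot(\rho V)=0,\qquad
V(x,\rho)=-\fint_{\Sph}\theta\,\frac{k'*R^\theta\rho+k*R^\theta(\rho\,\theta\cdot\nabla U)}{k*R^\theta\rho+\varepsilon}(\theta\cdot x)\,d\theta,
\end{equation}
where $k$ is a kernel and $\varepsilon>0$. The second discretizes the Regularized Radon--Wasserstein (RRW) flow, in which the quotient is convolved with $k$ once more. The two behave similarly in experiments, and the well-posedness, stability, and discretization results of \cite{HSX26} cover both. Convergence to the target \cite[Theorem 5.9]{HSX26} is proved only for the RRW flow, which is a gradient flow of the KL divergence.

We show that this restriction cannot be removed. The counterexample is the basic test case of \cite{HSX26}: the standard Gaussian target with a Gaussian kernel. For every $d\geq2$, every bandwidth, and every $\varepsilon>0$, the target is an exact stationary state of \eqref{eq:KDRW}, but it is exponentially unstable. Solutions starting from generic smooth deformations of $\pi$ do not converge to it. At fixed bandwidth and $\varepsilon$, adding particles does not bring the upper limit in time of the error below a positive constant.

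The dimension matters, since for $d=1$ the same equation has no unstable eigenvalue. For $d\geq2$, rotation invariance splits the linearized operator into infinitely many blocks, and the traces of these blocks are the Gegenbauer coefficients of one explicit function. Stability would give all the traces the same sign. We show that this is incompatible with the location of the complex zeros of $k*R^\theta\pi+\varepsilon$.

All of our results are for fixed dimension, bandwidth, and $\varepsilon$. We give no explicit value for the largest growth rate or for the error threshold. In particular, we do not claim that the instability is visible in the experiments of \cite{HSX26}, where the recommended bandwidth and $\varepsilon$ decrease with the number of particles.

\subsection{Outline}

Section~\ref{sec:flow} describes the class of targets, the particle systems, and the linearized operator.

Section~\ref{sec:linear} concerns the spectrum of this operator. Theorem~\ref{thm:linear} gives infinitely many unstable eigenvalues for a class of rotation-invariant targets containing the standard Gaussian. For the non-Gaussian members of the class, the growth rate stays positive as $\varepsilon\to0$. Proposition~\ref{prop:oned} treats the Gaussian in dimension one.

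Section~\ref{sec:nonlinear} draws the nonlinear consequences. Theorem~\ref{thm:generic} shows that generic smooth solutions fail to converge. Theorem~\ref{thm:particles} gives the error threshold for the particle system, and shows that the mean-field approximation breaks down at a time of order $\log n$. The second conclusion also holds for the randomized scheme of \cite{HSX26} with step size $o(1/\log\log n)$.

Appendix~\ref{app:tails} proves a tail bound that is uniform in time and describes the possible limits of the flow. Appendix~\ref{app:compare} compares the flow with its linearization.

\subsection{Related work}

The closest work is \cite{HSX26}. The KDRW flow is presented there as an approximation carrying a regularization bias, and its long-time behavior is studied numerically. We know of no earlier result that proves or disproves its convergence.

If the denominator in \eqref{eq:KDRW} is replaced by a constant, one obtains SVGD with a matrix-valued kernel. The linearization of SVGD is symmetric and has no unstable spectrum, although it lacks a spectral gap for regular kernels \cite{DNS23}. Carrillo and Skrzeczkowski \cite{CS25} proved that its particle system stays near equilibrium for times that grow as a power of the number of particles. More recently, Chizat, Colombo, Colombo, and Fern\'andez-Real \cite{CCCF26} obtained local convergence rates for Riesz kernels on the torus. Balasubramanian, Banerjee, and Korba \cite{BBK26} proved propagation of chaos for time averages, uniformly in the horizon. Theorem~\ref{thm:particles} shows that the polynomial time scale of \cite{CS25} has no counterpart for the KDRW flow.

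Division by a kernel density estimate appears already in the particle method of Degond and Mustieles \cite{DM90}. In generative drifting models such a normalization can destroy the gradient structure \cite{FHWSM26,SA26}, and St\'ephanovitch and Aamari \cite{SA26} also prove polynomial lower bounds on the decay of the error. For the sliced-Wasserstein flow, Cozzi and Santambrogio \cite{CoS24} prove convergence to a Gaussian target and give examples of stationary states other than the target. Smooth spurious critical points are constructed in \cite{SW27}. These obstructions are slow convergence or additional equilibria, whereas here the target itself is unstable.

Several ideas in the proofs are classical. Nonnegative Gegenbauer expansions go back to Schoenberg \cite{Sch42}, and our use of positivity is a variant of Pringsheim's theorem \cite[Chapter IV]{FS09}. The substitution into a divergent series in Lemma~\ref{lem:osc} is of the kind studied by Bender \cite{Ben75} and Borinsky \cite{Bor18}. The passage from an unstable eigenvalue to generic non-convergence follows the invariant-cone proof of the center-stable manifold theorem \cite{Shu87}, a theorem used for the same purpose in optimization \cite{LPPSJR19}.

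\subsection{Notation}

\begin{itemize}\addtolength{\itemsep}{-4pt}
\item $\gamma_s$ is the centered Gaussian density of variance $s$ on $\R$, and $\mathcal N$ is the standard Gaussian density on $\R^d$. We identify a measure with its density.
\item $\fint_{\Sph}d\theta$ is the average over the unit sphere, and $\jb{x}=(1+|x|^2)^{1/2}$.
\item $\mathcal P_2$ is the set of probability measures on $\R^d$ with finite second moment. The $p$-Wasserstein distance is $\W_p$, and $B_\eta=\{\rho:\W_1(\rho,\pi)\leq\eta\}$.
\item $X\#\rho$ is the pushforward of $\rho$ by $X$.
\item $C_b^r$ is the space of maps that are bounded together with their derivatives up to order $r$, and $C_b^\infty$ is the corresponding Fr\'echet space.
\item The constants $c,C>0$ may change from line to line. They may depend on $d$, $U$, $k$, and $\varepsilon$, but not on the number of particles or the step size.
\end{itemize}

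\section{The KDRW flow and its linearization}\label{sec:flow}

The following assumption is in force throughout. The main case is $\Phi=0$.

\begin{assumption}\label{ass:main}
The target is $\pi\propto e^{-U}$, where $U(x)=\frac12|x|^2+\Phi(x)$ and $\Phi\in C_c^\infty(\R^d)$. The kernel is $k=\gamma_{b^2}$ with $b>0$. We write $a:=1+b^2$.
\end{assumption}

\subsection{The flow and its interacting-particle approximations}

Let $H_{\theta,p}(y):=k'(p-\theta\cdot y)+k(p-\theta\cdot y)\,\theta\cdot\nabla U(y)$. For a signed measure $\rho$ with finite first moment, set
\[
f_\theta[\rho](p):=\int k(p-\theta\cdot y)\,d\rho(y),\qquad h_\theta[\rho](p):=\int H_{\theta,p}\,d\rho .
\]
The velocity in \eqref{eq:KDRW} is $V=\fint_{\Sph}v_\theta\,d\theta$, where
\[
v_\theta(x,\rho):=-\theta\,\frac{h_\theta[\rho]}{f_\theta[\rho]+\varepsilon}(\theta\cdot x).
\]
Since $|\theta\cdot y|\leq|p|+|p-\theta\cdot y|$, we have
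\begin{equation}\label{eq:Hbound}
|\partial_p^j\nabla_y^lH_{\theta,p}(y)|\leq C_{j,l}\min(\jb p,\jb y)\qquad\text{for all }j,l\geq0 .
\end{equation}

We use the following facts from \cite[Theorems 5.4 and 5.7]{HSX26}. For $\varepsilon>0$ and every initial law in $\mathcal P_2$, equation \eqref{eq:KDRW} has a unique solution in $C([0,\infty),\mathcal P_2)$. This solution is transported by the flow of its velocity. It depends continuously on the initial law in $\W_2$, uniformly on bounded time intervals. The abstract forms of these results \cite[Theorems C.4 and C.6]{HSX26} apply equally to $-V$, so the same is true backward in time.

The \emph{particle system} is the solution with empirical initial data:
\begin{equation}\label{eq:ode}
\frac{d}{dt}x^i_t=V(x^i_t,\mu^n_t),\qquad\mu^n_t=\frac1n\sum_{i=1}^n\delta_{x^i_t}.
\end{equation}
The \emph{randomized scheme} with step size $\tau$ is Algorithm 1 of \cite{HSX26} with exact kernel sums:
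\begin{equation}\label{eq:scheme}
x^i_{(j+1)\tau}=x^i_{j\tau}+\tau\,v_{\theta_j}(x^i_{j\tau},\mu^n_{j\tau}),
\end{equation}
where the $\theta_j$ are independent and uniform on $\Sph$.

\subsection{Linearization at the target}

Let $S_\theta:=\theta\cdot\nabla-\theta\cdot\nabla U$, so that $H_{\theta,p}(y)=-S_\theta^y\,k(p-\theta\cdot y)$. Integration by parts gives $h_\theta[\pi]=0$. Hence $\pi$ is stationary for every $b$ and $\varepsilon$.

Set $m_\theta:=1/(f_\theta[\pi]+\varepsilon)$. The linearized equation for a perturbation $\sigma$ of $\pi$ is $\partial_t\sigma=L\sigma$, where
\begin{equation}\label{eq:L}
L\sigma:=-\nabla\cdot(\pi\,V_1\sigma),\qquad V_1\sigma(x):=-\fint_{\Sph}\theta\,\big(m_\theta h_\theta[\sigma]\big)(\theta\cdot x)\,d\theta .
\end{equation}
In terms of relative densities, $L(g\pi)=-(\A g)\pi$, where $\A$ is the integral operator on $L^2(\pi)$ with kernel
\begin{equation}\label{eq:A}
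A(x,y):=\fint_{\Sph}S^x_\theta S^y_\theta\big[m_\theta(\theta\cdot x)\,k(\theta\cdot x-\theta\cdot y)\big]\,d\theta .
\end{equation}
This operator also makes sense for $\varepsilon=0$, and we allow that value in the linear theory.

\begin{lemma}\label{lem:schwartz}
For $\varepsilon\geq0$, the function $\sqrt{\pi(x)}\,A(x,y)\sqrt{\pi(y)}$ belongs to the Schwartz class on $\R^{2d}$. As an element of $L^2(\R^{2d})$, it depends continuously on $\varepsilon$, and on $\Phi$ in the $C^1$ norm when the support of $\Phi$ stays in a fixed ball.
\end{lemma}

\begin{proof}
The density $\pi$ is comparable to $\mathcal N$, and is a multiple of $\mathcal N$ outside a ball. Hence $f_\theta[\pi]\geq c\gamma_a$ and $|\partial_p^jf_\theta[\pi]|\leq C_j\jb p^j\gamma_a$. Uniformly in $\theta$ and $\varepsilon\geq0$, it follows that
\begin{equation}\label{eq:mbound}
|\partial_p^jm_\theta(p)|\leq C_j\jb p^je^{p^2/2a}.
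\end{equation}
By Cauchy--Schwarz, $p^2/a\leq(p-q)^2/b^2+q^2$. Therefore
\[
\frac{p^2}{2a}-\frac{(p-q)^2}{2b^2}\leq\min\Big(\frac{p^2}{2a},\frac{q^2}{2}\Big)\leq\frac{p^2+q^2}{2(1+a)} .
\]
As $2(1+a)>4$, every derivative of $\sqrt\pi A\sqrt\pi$ has Gaussian decay. Continuity follows by dominated convergence.
\end{proof}

The singular values of an operator with Schwartz kernel decay faster than any power. In particular $\A$ is of trace class, and Weyl's inequality shows that its eigenvalues $z_i$, listed with algebraic multiplicity, satisfy
\begin{equation}\label{eq:weyl}
\sum_i|z_i|^\beta<\infty\qquad\text{for every }\beta>0 .
\end{equation}
We will also use Lidskii's theorem: the trace of a trace-class operator is the sum of its eigenvalues. See \cite{Sim05} for these facts.

We define the \emph{growth rate} $\lambda_*\geq0$ as the largest real part of a point in the spectrum of $-\A$. The spectrum of a compact operator varies continuously in operator norm, so $\lambda_*$ is continuous in $(\varepsilon,\Phi)$ in the sense of Lemma~\ref{lem:schwartz}.

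\begin{remark}
For the RRW flow, the function $m_\theta(p)k(p-q)$ in \eqref{eq:A} is replaced by the positive definite kernel $\int k(p-z)m_\theta(z)k(z-q)\,dz$. The corresponding operator is nonnegative, and its growth rate is zero.
\end{remark}

\section{Linear instability}\label{sec:linear}

We now specialize to symmetric targets.

\begin{condition}\label{cond:radial}
The function $\Phi$ is radial, and the Fourier transform of $\pi$ is nonnegative.
\end{condition}

This holds for the standard Gaussian. It also holds for $\pi\propto\mathcal N+\delta\,\phi*\phi$, where $\phi\in C_c^\infty$ is radial and nonnegative and $\delta>0$. Such a target is strongly log-concave when $\delta$ is small.

Let $\Hc_\ell\subset L^2(\pi)$ be the closed span of the products of a radial function and a spherical harmonic of degree $\ell$. Under Condition~\ref{cond:radial}, the function $m:=m_\theta$ is even and independent of $\theta$. The operator $\A$ then commutes with $O(d)$ and preserves each $\Hc_\ell$.

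\begin{theorem}\label{thm:linear}
Let $d\geq2$, $b>0$, and $\varepsilon\geq0$, and assume Condition~\ref{cond:radial}. If $\Phi=0$, assume also that $\varepsilon>0$. Then for every $\varrho>b+\sqrt{1+b^2}$ there are infinitely many $\ell$ such that $-\A$ has an eigenvalue on $\Hc_\ell$ with real part at least $\varrho^{-\ell}$. In particular, $\lambda_*>0$.
\end{theorem}

Continuity of $\lambda_*$ gives two further conclusions. First, instability persists under small perturbations of $\Phi$ in the sense of Lemma~\ref{lem:schwartz}, radial or not. Second, for a non-Gaussian target satisfying Condition~\ref{cond:radial}, the growth rate is bounded below uniformly over $\varepsilon\in[0,1]$. Decreasing $\varepsilon$ therefore does not remove the instability in general.

The proof needs two lemmas. The first computes the traces $c_\ell:=\tr(\A|_{\Hc_\ell})$, and the second shows that they cannot all be nonnegative.

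\subsection{Traces on spherical harmonics}

Let $G_\ell$ be the Gegenbauer polynomial of degree $\ell$ associated with $\Sph$, normalized by $G_\ell(1)=1$. For $d=2$ it is the Chebyshev polynomial. With $Z$ a standard normal variable and $|u|\leq\sqrt a$, define
\begin{equation}\label{eq:W}
D(u):=1+a-2u,\qquad s(u):=\frac{a-u^2}{D(u)},\qquad W(u):=\gamma_{D(u)}(0)\;\E\,m\big(\sqrt{s(u)}\,Z\big).
\end{equation}
On this interval $D\geq(\sqrt a-1)^2>0$, and $s=1-(1-u)^2/D$ lies in $[0,1]$.

By \eqref{eq:mbound}, the function $Q(s):=\E\,m(\sqrt sZ)$ is real-analytic on $(0,a)$. It is also smooth up to $s=0$, because the heat equation gives
\begin{equation}\label{eq:heat}
Q^{(j)}(s)=2^{-j}\,\E\,m^{(2j)}(\sqrt sZ).
\end{equation}
Thus $W$ is real-analytic on $(-\sqrt a,\sqrt a)$ and smooth up to $\sqrt a$.

\begin{lemma}\label{lem:trace}
Let $d\geq2$ and let $\Phi$ be radial. There are a constant $c_*>0$ and an entire function $E$ such that
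\[
\Theta(u):=c_*\,u\,\big(uW(u)\big)'+E(u)
\]
has the Gegenbauer expansion $\Theta=\sum_{\ell\geq0}c_\ell G_\ell$ on $[-1,1]$.
\end{lemma}

\begin{proof}
Let $M(p,q):=m(p)k(p-q)$. For unit vectors $\theta,\theta'$ consider
\begin{equation}\label{eq:Theta}
\int\Big(M_{pq}-(\theta\cdot\nabla U)M_q-(\theta'\cdot\nabla U)M_p+(\theta\cdot\nabla U)(\theta'\cdot\nabla U)M\Big)\,d\pi(x),
\end{equation}
where $M$ and its derivatives are evaluated at $(\theta\cdot x,\theta'\cdot x)$. By rotation invariance this is a continuous function of $u=\theta\cdot\theta'$ alone. We call it $\Theta(u)$, and check first its expansion and then the stated formula.

\textit{The expansion.} For $O\in O(d)$ let $\mathcal U_Og:=g\circ O^{-1}$. By Lemma~\ref{lem:schwartz}, the trace of $\A\mathcal U_O$ is the integral of its kernel over the diagonal. Since $\nabla U(Ox)=O\nabla U(x)$,
\[
\tr(\A\mathcal U_O)=\int A(x,Ox)\,d\pi(x)=\fint_{\Sph}\Theta(\theta\cdot O\theta)\,d\theta .
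\]
The spherical harmonics of degree $\ell$ form an irreducible representation of $O(d)$, and different degrees give inequivalent representations. Let $N_\ell$ be its dimension and $\chi_\ell$ its character, which is real. The orthogonal projection onto $\Hc_\ell$ is $N_\ell\int\chi_\ell(O)\,\mathcal U_O\,dO$. The vectors fixed by the stabilizer of $\theta$ are the multiples of the zonal harmonic. Hence the average of $\chi_\ell(OO')$ over $O'$ in this stabilizer is $G_\ell(\theta\cdot O\theta)$. It follows that
\[
c_\ell=N_\ell\fint_{\Sph}\Theta(\theta\cdot\omega)\,G_\ell(\theta\cdot\omega)\,d\omega ,
\]
which is the coefficient of $G_\ell$ in $\Theta$.

\textit{The formula.} Outside a centered ball we have $\pi=c_*\mathcal N$ and $\nabla U(x)=x$. Let $\Theta_0$ be \eqref{eq:Theta} with $\pi$ replaced by $\mathcal N$ and $\nabla U(x)$ by $x$, keeping the same $m$. Then $\Theta-c_*\Theta_0$ is an integral over the ball. Take $\theta=e_1$ and $\theta'=ue_1+we_2$. The function $m$ is evaluated only at the real number $x_1$, and $k$ is entire, so this integral is entire in $(u,w)$. It is even in $w$, by the reflection $x_2\mapsto-x_2$. Substituting $w^2=1-u^2$ gives an entire function $E(u)$.

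Next, $\Theta_0(u)=\E[(\partial_p-p)(\partial_q-q)M]$, where $(p,q)$ are standard normal variables with correlation $u$. Let $\mathsf h_j$ be the orthonormal Hermite polynomials. For $|u|<1$, Mehler's formula states that $\E F(p,q)=\sum_ju^j\langle F,\mathsf h_j\otimes\mathsf h_j\rangle$, with the inner product of $L^2(\gamma_1\otimes\gamma_1)$. Since $\langle(\partial_p-p)g,\mathsf h_j\rangle=-\sqrt j\,\langle g,\mathsf h_{j-1}\rangle$, we obtain
\[
\Theta_0(u)=\sum_{j\geq1}j\,u^j\langle M,\mathsf h_{j-1}\otimes\mathsf h_{j-1}\rangle=u\,\frac{d}{du}\big(u\,\E M(p,q)\big).
\]
Finally, let $Z$ be independent of $(p,q)$. The variable $p-q-bZ$ has variance $D(u)$. Given that it vanishes, $p$ is a centered normal variable of variance $1-(1-u)^2/D(u)=s(u)$. Hence $\E M(p,q)=W(u)$.
\end{proof}

\subsection{Oscillation of the Taylor coefficients}

At $u=\sqrt a$ the variance $s(u)$ vanishes. Continuing $W$ beyond this point would mean solving the heat equation backward from $m$, which the poles of $m$ prevent. The next lemma records their effect on the Taylor series.

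\begin{lemma}\label{lem:osc}
Under the hypotheses of Theorem~\ref{thm:linear}, for every $K>0$ there are infinitely many $r$ such that
\[
\frac{\Theta^{(r)}(\sqrt a)}{r!}<-K^r ,
\]
where the derivatives are taken from the left.
\end{lemma}

\begin{proof}
\textit{The poles of $m$.} The function $f:=f_\theta[\pi]$ is even and entire, and $|f(z)|\leq Ce^{|z|^2/2b^2}$. It is positive on the real axis. It is positive on the imaginary axis as well, because Fourier inversion and Condition~\ref{cond:radial} give
\[
f(iy)=c\int_\R\cosh(\omega y)\,e^{-b^2\omega^2/2}\,\widehat\pi(\omega\theta)\,d\omega>0 .
\]

Suppose that $f+\varepsilon$ had no complex zero. Hadamard's factorization theorem would give $f(z)+\varepsilon=C_1e^{C_2z^2}$. For $\varepsilon>0$ this is impossible, since $f$ is positive and tends to zero at both ends of the real axis. For $\varepsilon=0$ it would make $\widehat\pi$ Gaussian. Then $\pi$ would be Gaussian and $\Phi=0$, which is the excluded case.

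Write $m(z)=\sum_j\mu_jz^{2j}$ near zero. We have shown that $\sum_j\mu_jz^j$ extends to a meromorphic function on $\mathbb C$ with at least one pole, and with no pole on the real axis.

\textit{The Taylor series of $W$.} Put $u=\sqrt a+\delta$. Then
\[
s(u)=-\kappa\,\delta\,\psi(\delta),\qquad\kappa:=\frac{2\sqrt a}{(\sqrt a-1)^2},\qquad g(\delta):=\gamma_{D(u)}(0),
\]
where $\psi$ and $g$ are analytic near $0$ with real coefficients, $\psi(0)=1$, and $g(0)>0$. Set $\nu_j:=(-\kappa)^j\mu_j$. By \eqref{eq:heat}, the $j$-th Taylor coefficient of $Q$ at zero is $(2j-1)!!\,\mu_j$. Hence the $r$-th Taylor coefficient of $W$ at $\sqrt a$ is
\begin{equation}\label{eq:Wr}
W_r=\sum_{i=0}^r\nu_{r-i}\,(2r-2i-1)!!\;[\delta^i]\big(g\,\psi^{r-i}\big),
\end{equation}
where $[\delta^i]$ extracts the coefficient of $\delta^i$ and $(-1)!!=1$.

Let $1/R$ be the smallest modulus of a pole of $\sum_j\nu_jz^j$, and let $N+1$ be the largest order of a pole of that modulus. Subtracting principal parts, we find
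\[
\nu_j=j^NR^j\Big(\sum_\alpha C_\alpha\zeta_\alpha^j+o(1)\Big).
\]
Here the sum is finite and nonempty, $C_\alpha\neq0$, and the $\zeta_\alpha$ are distinct non-real numbers of modulus one.

Divide \eqref{eq:Wr} by $\Lambda_r:=r^NR^r(2r-1)!!$. For fixed $i$, as $r\to\infty$,
\[
[\delta^i]\big(g\psi^{r-i}\big)=g(0)\frac{(r\psi'(0))^i}{i!}+O(r^{i-1}),\qquad\frac{(2r-1)!!}{(2r-2i-1)!!}\sim(2r)^i .
\]
We also need a bound that is uniform over $1\leq i\leq r$. Choose $\delta_0$ so that $|g|\leq C$ and $|\psi(\delta)|\leq e^{C|\delta|}$ on the disk $|\delta|\leq\delta_0$. Cauchy's estimate on the circle of radius $\delta_0i/r$ gives $|[\delta^i](g\psi^{r-i})|\leq(Cr/i)^i$. The ratio of double factorials is at least $r!/(r-i)!\geq(r/e)^i$. The $i$-th normalized term is therefore bounded by $(C/i)^i$, which is summable. Dominated convergence now gives
\[
\frac{W_r}{\Lambda_r}=P(r)+o(1),\qquad P(r):=g(0)\sum_\alpha C_\alpha\exp\Big(\frac{\psi'(0)}{2R\zeta_\alpha}\Big)\zeta_\alpha^r .
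\]

\textit{Conclusion.} The sequence $P$ is bounded, and it is real because the poles come in conjugate pairs. Its Ces\`aro mean is zero, since no $\zeta_\alpha$ equals $1$. The Ces\`aro mean of $P^2$ is positive, since the coefficients are nonzero. These facts imply $\liminf_rP(r)<0$.

By Lemma~\ref{lem:trace}, $\Theta=c_*(u^2W'+uW)+E$. Since $\Lambda_r/\Lambda_{r+1}\to0$,
\[
\frac{\Theta^{(r)}(\sqrt a)}{r!}=c_*\,a\,(r+1)\,\Lambda_{r+1}\big(P(r+1)+o(1)\big).
\]
The claim follows because $\Lambda_r$ grows faster than any exponential.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Suppose that for all large $\ell$ every eigenvalue of $-\A$ on $\Hc_\ell$ has real part below $\varrho^{-\ell}$. Choose $\beta>0$ so small that $\varrho_1:=\varrho^{1-\beta}>b+\sqrt a$. Summing over the eigenvalues $z$ of $-\A$ on $\Hc_\ell$, Lidskii's theorem and \eqref{eq:weyl} give
\[
-c_\ell=\sum_z\re z\leq\varrho^{-(1-\beta)\ell}\sum_z|z|^\beta\leq C_0\,\varrho_1^{-\ell}.
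\]
After increasing $C_0$, the bound $-c_\ell\leq C_0\varrho_1^{-\ell}$ holds for every $\ell$.

Let $E_1:=C_0\sum_\ell\varrho_1^{-\ell}G_\ell$. Since $|G_\ell|\leq1$ on $[-1,1]$, Bernstein's inequality gives
\[
|G_\ell(u)|\leq\max_\pm\big|u\pm\sqrt{u^2-1}\big|^\ell\qquad\text{for }u\in\mathbb C .
\]
On $[-\sqrt a,\sqrt a]$ the base of this power is at most $\sqrt a+b<\varrho_1$. Thus $E_1$ is analytic in a complex neighborhood of that interval.

The function $\widetilde\Theta:=\Theta+E_1$ has nonnegative Gegenbauer coefficients. It is smooth on $[-1,1]$, so these coefficients decay faster than any power, and the expansion may be differentiated term by term there. The zeros of $G_\ell$ lie in $(-1,1)$, so $G_\ell^{(r)}(1)\geq0$ for every $r$. Hence all derivatives of $\widetilde\Theta$ are nonnegative at $u=1$.

The set of points of $[1,\sqrt a]$ at which all derivatives of $\widetilde\Theta$ are nonnegative is closed. If it contains a point $u<\sqrt a$, then by analyticity it contains a right neighborhood of $u$. It therefore contains $\sqrt a$. Since $E_1$ is analytic at $\sqrt a$, there is $K$ such that
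\[
\frac{\Theta^{(r)}(\sqrt a)}{r!}\geq-\frac{E_1^{(r)}(\sqrt a)}{r!}\geq-K^r\qquad\text{for all }r\geq1 .
\]
This contradicts Lemma~\ref{lem:osc}.
\end{proof}

\begin{remark}
In the excluded case $\Phi=0$, $\varepsilon=0$, the function $m=1/\gamma_a$ has no pole. One finds $W(u)=a/(a-u)$, and all the traces are nonnegative.
\end{remark}

\subsection{Absence of unstable eigenvalues in one dimension}

The assumption $d\geq2$ in Theorem~\ref{thm:linear} is necessary.

\begin{proposition}\label{prop:oned}
Let $d=1$, $\Phi=0$, and $\varepsilon>0$. Then every nonzero eigenvalue of $-\A$ has negative real part.
\end{proposition}

\begin{proof}
Let $L\sigma=z\sigma$ with $z\neq0$ and $\sigma\neq0$. Then $\sigma=-(\pi\xi)'$, where $\xi:=V_1\sigma/z\in C_b^\infty$. Set $F:=\gamma_a+\varepsilon$ and $w:=\sigma'+x\sigma=\pi\xi-(\pi\xi')'$. The definition of $\xi$ reads $zF\xi=-k*w$. In particular $w\neq0$, and since $\widehat k>0$,
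\[
z\int F\xi\,\overline w=-\int(k*w)\,\overline w<0 .
\]
It suffices to show that $\int F\xi\,\overline w$ has positive real part. Let $\phi:=\sqrt F\,\xi$. Integrating by parts and using $|F'/F|\leq|x|$, we get
\[
\re\int F\xi\,\overline w=\int\Big(|\phi'|^2+|\phi|^2-\Big(\frac{F'}{2F}\Big)^2|\phi|^2\Big)d\pi
\geq\int\big|(\phi\sqrt\pi)'\big|^2dx+\frac12\int|\phi|^2d\pi>0 .\qedhere
\]
\end{proof}

\section{Long-time behavior}\label{sec:nonlinear}

In this section $\varepsilon>0$. The results are stated under Condition~\ref{cond:radial}, but the proofs use it only through the inequality $\lambda_*>0$. They therefore hold for nearby non-radial targets as well.

\subsection{Separation of nearby solutions}

Both theorems below follow from one statement: two solutions that differ by a displacement in a suitable direction cannot both stay near $\pi$. It applies to smooth and empirical measures alike.

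\begin{proposition}\label{prop:separate}
Let $d\geq2$ and $\varepsilon>0$, and assume Condition~\ref{cond:radial}. There are a vector field $\xi\in C_b^\infty$ and constants $\eta,s_0\in(0,\frac12)$ with the following property. Let $0<s\leq s_0$, and let $\rho_0,\rho_0'\in\mathcal P_2$ be the laws of random vectors $Y,Y'$ such that
\begin{equation}\label{eq:displace}
|Y'-Y-s\,\xi(Y)|\leq s_0\,s\quad\text{almost surely}.
\end{equation}
Then the corresponding solutions of \eqref{eq:KDRW} do not both remain in $B_\eta$ up to time $C\log(1/s)$.

For two runs of \eqref{eq:scheme} from such initial data, with the same directions and $\tau\leq c$, the probability that both remain in $B_\eta$ up to this time is at most $C\log(1/s)\,e^{-c/\tau}$.
\end{proposition}

For a signed measure $\sigma$ with zero mass and finite first moment, let
\[
\|\sigma\|:=\sup\Big\{\int\phi\,d\sigma:\ \phi\in C^2,\ \|\nabla\phi\|_\infty\leq1,\ \|\nabla^2\phi\|_\infty\leq1\Big\}.
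\]
Let $\Y$ be the completion of the space of such measures in this norm. Note that $\|\rho-\rho'\|\leq\W_1(\rho,\rho')$. By \eqref{eq:Hbound},
\begin{equation}\label{eq:Lbound}
|\nabla^jV_1\sigma(x)|\leq C_j\jb x\,\|\sigma\|,\qquad|L\sigma(x)|+|\nabla L\sigma(x)|\leq C\jb x^3\pi(x)\,\|\sigma\| .
\end{equation}
The Arzel\`a--Ascoli theorem shows that $L$ extends to a compact operator on $\Y$.

Transport by a map close to the identity need not be close to the identity in operator norm on $\Y$. We therefore do not prove that the linearization error is small. It is enough that it is bounded by a constant independent of the time horizon. The proof is in Appendix~\ref{app:compare}.

\begin{lemma}\label{lem:compare}
For every $T>0$ there is $\eta>0$ such that the following holds. If two solutions of \eqref{eq:KDRW} remain in $B_\eta$ on $[0,T]$, their difference $\sigma_t$ satisfies
\begin{equation}\label{eq:compare}
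\|\sigma_T-e^{TL}\sigma_0\|\leq3\|\sigma_0\| .
\end{equation}
For two runs of \eqref{eq:scheme} with the same directions and $\tau\leq c_T$, let $\sigma_T$ denote the difference after $\lceil T/\tau\rceil$ steps. The probability that both runs remain in $B_\eta$ during these steps and \eqref{eq:compare} fails is at most $C_Te^{-c_T/\tau}$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:separate}]
If $g\in L^2(\pi)$ is an eigenfunction of $-\A$ with nonzero eigenvalue, then $g\pi$ has finite first moment, and has zero mass by \eqref{eq:L}. Theorem~\ref{thm:linear} therefore shows that $L$ has an eigenvalue with positive real part on the complexification of $\Y$.

Let $\Pi$ be the spectral projection for the eigenvalues of $L$ with largest real part, and let $\Pi':=I-\Pi$. Since $L$ is compact and real, $\Pi$ is real and of finite rank. There are $\lambda_1>\lambda_2>0$ such that
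\[
\|e^{tL}\Pi\sigma\|\geq c\,e^{\lambda_1t}\|\Pi\sigma\|,\qquad\|e^{tL}\Pi'\sigma\|\leq Ce^{\lambda_2t}\|\Pi'\sigma\|\qquad(t\geq0).
\]
With these constants, fix $T$ so large that
\[
c\,e^{\lambda_1T}-6\|\Pi\|\geq\max\big(2,\ Ce^{\lambda_2T}+6\|\Pi'\|\big),
\]
and take $\eta$ from Lemma~\ref{lem:compare}. Consider the cone $\mathcal C:=\{\sigma:\|\Pi'\sigma\|\leq\|\Pi\sigma\|\}$. On it, $\|\sigma\|\leq2\|\Pi\sigma\|$. Hence \eqref{eq:compare} gives
\begin{equation}\label{eq:cone}
\sigma_0\in\mathcal C\quad\Longrightarrow\quad\sigma_T\in\mathcal C\ \text{ and }\ \|\Pi\sigma_T\|\geq2\|\Pi\sigma_0\| .
\end{equation}

Choose a nonzero $\sigma_*$ in the range of $\Pi$. Since $L$ is invertible on this range, $\sigma_*=L\sigma_1$ for some $\sigma_1$ which is itself in the range of $L$. By \eqref{eq:Lbound}, $\sigma_1$ is a measure with Gaussian decay. Then $\xi:=V_1\sigma_1$ belongs to $C_b^\infty$ by \eqref{eq:Hbound}, and $\sigma_*=-\nabla\cdot(\pi\xi)$.

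Now assume \eqref{eq:displace} with $\rho_0\in B_\eta$, and let $\sigma_0:=\rho_0'-\rho_0$. For an admissible test function $\phi$, the function $\nabla\phi\cdot\xi$ is $C$-Lipschitz. Taylor's formula gives
\[
\int\phi\,d\sigma_0=s\int\nabla\phi\cdot\xi\,d\rho_0+O(s_0s)=s\int\phi\,d\sigma_*+O\big((s_0+\eta)s\big).
\]
After decreasing $s_0$ and $\eta$, we have $\sigma_0\in\mathcal C$ and $\|\Pi\sigma_0\|\geq cs$. If both solutions remain in $B_\eta$ up to time $jT$, then \eqref{eq:cone} yields
\[
c\,2^js\leq\|\Pi\sigma_{jT}\|\leq2\eta\|\Pi\| .
\]
Hence $j\leq C\log(1/s)$. For the scheme, apply the second part of Lemma~\ref{lem:compare} conditionally on each of the $O(\log(1/s))$ blocks, and add the failure probabilities.
\end{proof}

From now on, $\eta$ and $\xi$ are those of Proposition~\ref{prop:separate}.

\subsection{Failure of long-time convergence}

Let $\mathcal D$ be the set of maps $X=\id+\zeta$ with $\zeta\in C_b^\infty$ and $\inf\det\nabla X>0$. These maps form a group of diffeomorphisms of $\R^d$. As an open subset of a Fr\'echet space, $\mathcal D$ is a Baire space.

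For $X\in\mathcal D$, the measure $X\#\pi$ has a smooth positive density, and
\begin{equation}\label{eq:KL}
\mathrm{KL}(X\#\pi\,|\,\pi)=\int\big(U\circ X-U-\log\det\nabla X\big)\,d\pi<\infty .
\end{equation}
By \cite[Theorem 5.9]{HSX26}, the RRW flow converges weakly to $\pi$ from every such initial law. The KDRW flow does so only on a meager set.

\begin{theorem}\label{thm:generic}
Let $d\geq2$, $b>0$, and $\varepsilon>0$, and assume Condition~\ref{cond:radial}. For every $X$ in a dense $G_\delta$ subset of $\mathcal D$, the solution of \eqref{eq:KDRW} with initial law $X\#\pi$ satisfies
\[
\limsup_{t\to\infty}\W_1(\rho_t,\pi)\geq\eta .
\]
Such a solution does not converge weakly to $\pi$, nor to any other absolutely continuous measure.
\end{theorem}

By density and \eqref{eq:KL}, these initial laws can have arbitrarily small KL divergence from the target. To pass from $\W_1$ to weak convergence we need the following lemma, which is proved in Appendix~\ref{app:tails}.

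\begin{lemma}\label{lem:tails}
Let $d\geq2$ and $\varepsilon>0$, and let $\rho$ solve \eqref{eq:KDRW} with $\rho_0\in\mathcal P_2$.
\begin{enumerate}
\item For all $t\geq0$ and $R\geq1$, we have $\rho_t(|x|>R)\leq C\big(1+\int|x|^2d\rho_0\big)R^{-2}$.
\item If $\rho_t$ converges weakly as $t\to\infty$, then it converges in $\W_1$, and its limit is either $\pi$ or singular with respect to Lebesgue measure.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
For $j\in\mathbb N$, let $\mathcal S_j$ be the set of $X\in\mathcal D$ whose solution lies in $B_\eta$ for all $t\geq j$. This set is closed, by continuous dependence on the initial law. We show that it has empty interior.

Let $X\in\mathcal S_j$. Let $\rho$ be its solution and $X_{0,j}$ the associated flow map from time $0$ to time $j$. For small $s>0$, let $\rho^s$ be the solution with
\[
\rho^s_j=(\id+s\xi)\#\rho_j ,
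\]
and let $X^s_{j,0}$ be its backward flow map. Then $\rho^s_0=X^s\#\pi$, where
\[
X^s:=X^s_{j,0}\circ(\id+s\xi)\circ X_{0,j}\circ X .
\]
As $s\to0$, we have $\rho^s_t\to\rho_t$ in $\W_2$ uniformly on $[0,j]$. By \eqref{eq:Hbound}, the map $\rho\mapsto V(\cdot,\rho)$ is Lipschitz from bounded subsets of $\mathcal P_2$ to $C_b^r$ for every $r$. The flow maps therefore lie in $\mathcal D$ and converge there, so $X^s\to X$ in $\mathcal D$. Proposition~\ref{prop:separate}, applied from time $j$, shows that $X^s\notin\mathcal S_j$.

By Baire's theorem, the complement of $\bigcup_j\mathcal S_j$ is a dense $G_\delta$ set. The solutions starting in it are outside $B_\eta$ at arbitrarily late times. The last assertion follows from Lemma~\ref{lem:tails}.
\end{proof}

\begin{remark}
Apply Proposition~\ref{prop:separate} to $\pi$ and $(\id+s\xi)\#\pi$. Their initial $\W_2$ distance is $O(s)$, and it exceeds $\eta$ by time $C\log(1/s)$. Thus the constant in the stability estimate \cite[Theorem 5.7]{HSX26} must grow at least exponentially with the horizon for the KDRW flow, even at the standard Gaussian.
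\end{remark}

\subsection{Breakdown of the mean-field approximation}

We now turn to finitely many particles. The constant $\eta$ below is the same for every $n$.

\begin{theorem}\label{thm:particles}
Let $d\geq2$, $b>0$, and $\varepsilon>0$ be fixed, and assume Condition~\ref{cond:radial}.
\begin{enumerate}
\item For every $n\geq1$ and Lebesgue-almost every initial configuration in $(\R^d)^n$, the particle system \eqref{eq:ode} satisfies
\[
\limsup_{t\to\infty}\W_1(\mu^n_t,\pi)\geq\eta .
\]
\item Let the initial particles be i.i.d.\ with law $\pi$, and let $t_n:=\inf\{t:\W_1(\mu^n_t,\pi)>\eta\}$. Then
\[
\mathbb P\big(c\log n\leq t_n\leq C\log n\big)\to1\qquad\text{as }n\to\infty .
\]
The same holds for the randomized scheme \eqref{eq:scheme} with step sizes $\tau_n=o(1/\log\log n)$.
\end{enumerate}
\end{theorem}

In the second part, the mean-field solution equals $\pi$ for all time. The theorem thus identifies $\log n$ as the order of the time for which it describes the particles.

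\begin{proof}
\textit{Almost every configuration.} Let $\mathcal S\subset(\R^d)^n$ be the closed set of configurations whose empirical measure remains in $B_\eta$ for all $t\geq0$. Let $(x^i)\in\mathcal S$ and $0<s\leq s_0$. Apply Proposition~\ref{prop:separate} with $Y=x^I$ and $Y'=y^I$, where $I$ is a uniform index. It shows that $\mathcal S$ is disjoint from
\[
\big\{(y^i):\ |y^i-x^i-s\,\xi(x^i)|\leq s_0s\ \text{ for all }i\big\}.
\]
This set has volume proportional to $s^{nd}$ and lies within distance $O(s)$ of $(x^i)$. Hence no point of $\mathcal S$ is a density point of $\mathcal S$, and $\mathcal S$ is a null set. The time-$j$ map of \eqref{eq:ode} is a diffeomorphism, so the preimage of $\mathcal S$ under it is also null. Taking the union over $j\in\mathbb N$ proves the first part.

\textit{Upper bound on $t_n$.} Fix an integer $J$, and let $z^1,\dots,z^n$ be i.i.d.\ with law $\pi$. For $1\leq j\leq J$, start a copy of the system from the points $z^i+\frac jn\xi(z^i)$. In the case of the scheme, use the same directions for all copies.

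For large $n$, any two copies satisfy \eqref{eq:displace} with some $s\in[1/n,J/n]$. Let $\Omega_j$ be the event that copy $j$ remains in $B_\eta$ up to time $C\log n$, with $C$ from Proposition~\ref{prop:separate}. For \eqref{eq:ode}, these events are disjoint. For \eqref{eq:scheme}, their pairwise intersections have probability at most $C(\log n)e^{-c/\tau_n}=o(1)$. In both cases,
\[
\sum_{j=1}^J\mathbb P(\Omega_j)\leq1+o(1).
\]

Since $\int(\nabla U\cdot\xi-\nabla\cdot\xi)\,d\pi=0$, formula \eqref{eq:KL} gives $\mathrm{KL}((\id+s\xi)\#\pi\,|\,\pi)\leq Cs^2$ for small $s$. By Pinsker's inequality, the initial law of each copy is within $CJn^{-1/2}$ of $\pi^{\otimes n}$ in total variation. Therefore $\limsup_n\mathbb P(t_n>C\log n)\leq1/J$, and $J$ is arbitrary.

\textit{Lower bound on $t_n$.} By \eqref{eq:Hbound} and $h_\theta[\pi]=0$, we have $|v_\theta(x,\rho)|\leq C\jb x\,\W_1(\rho,\pi)$. First moments are bounded on $B_\eta$. Gr\"onwall's inequality, or its discrete version, therefore gives
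\[
\W_1(\mu^n_t,\pi)\leq e^{Ct}\,\W_1(\mu^n_0,\pi)\qquad\text{for }t\leq t_n .
\]
The claim follows from Markov's inequality and the bound $\E\,\W_1(\mu^n_0,\pi)\leq Cn^{-1/(d+1)}$, which is a consequence of \cite[Theorem 1]{FG15}.
\end{proof}

\begin{remark}
The experiments in \cite{HSX26} measure the error by a maximum mean discrepancy (MMD) with Gaussian kernel. Given a bound on the initial second moment, Lemma~\ref{lem:tails} confines all solutions of \eqref{eq:KDRW} and \eqref{eq:ode} to one $\W_1$-compact set. On this set the MMD to $\pi$ is continuous and vanishes only at $\pi$. The continuous-time lower bounds above therefore hold for the MMD as well, with a threshold that depends on the moment bound but not on $n$.
\end{remark}

\appendix

\section{Tail bound and possible limits}\label{app:tails}

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
\textit{The radial velocity.} Write $f=f_\theta[\rho]$ and $h=h_\theta[\rho]$. The identity $qk(p-q)=pk(p-q)+b^2k'(p-q)$ and the compact support of $\Phi$ give
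\[
h=af'+pf+O(e^{-cp^2}).
\]
Splitting the integral that defines $f'$ at $|p-\theta\cdot y|=b^2|p|/2a$, we find $a|f'|\leq\frac12|p|f+Ce^{-cp^2}$. Hence $-ph\leq-\frac12p^2f+Ce^{-cp^2}$. Since $\varepsilon\leq f+\varepsilon\leq C$, averaging over $\theta$ gives
\begin{equation}\label{eq:radial}
x\cdot V(x,\rho)\leq\frac{C}{|x|}-c\fint_{\Sph}(\theta\cdot x)^2f_\theta[\rho](\theta\cdot x)\,d\theta .
\end{equation}

\textit{The tail bound.} Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $R\geq1$ put
\[
F(t,R):=\int\chi\Big(\log\frac{|x|}R\Big)d\rho_t,\qquad G(t,R):=-R\,\partial_RF=\int\chi'\Big(\log\frac{|x|}R\Big)d\rho_t .
\]
Restrict the measure $\chi'(\log(|x|/R))\,\rho_t$ to $\{|\theta\cdot x|\geq R/2\}$, and let $\nu_\theta$ be its projection onto $\theta$. Its total mass $|\nu_\theta|$ has average at least $cG$ over $\theta$, and $f_\theta[\rho_t]\geq c\,k*\nu_\theta$. The support of $\nu_\theta$ is covered by $O(R)$ unit intervals, so Cauchy--Schwarz gives $\int k*\nu_\theta\,d\nu_\theta\geq c|\nu_\theta|^2/R$. Together with \eqref{eq:radial}, this yields
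\[
\partial_tF=\int\chi'\Big(\log\frac{|x|}R\Big)\frac{x\cdot V}{|x|^2}\,d\rho_t\leq C_1R^{-3}G-c_1R^{-1}G^2 .
\]

Let $K:=2+C_1/c_1+\int|x|^2d\rho_0$. The function $F-KR^{-2}$ is negative at $t=0$ and at $R=1$. It tends to zero as $R\to\infty$, locally uniformly in time. Suppose that it reaches some positive level. At the first time it does so, it has an interior maximum in $R$ at which $\partial_tF\geq0$. At this maximum $G=2KR^{-2}$, so
\[
\partial_tF\leq GR^{-3}(C_1-2c_1K)<0,
\]
a contradiction. Thus $F\leq KR^{-2}$, which proves the first part.

\textit{Possible limits.} Suppose that $\rho_t\to\rho_\infty$ weakly. The first part makes $|x|$ uniformly integrable, so the convergence holds in $\W_1$. By \eqref{eq:Hbound}, the velocities converge boundedly and locally uniformly to
\[
V_\infty(x)=-\fint_{\Sph}\theta\,w_\theta(\theta\cdot x)\,d\theta,\qquad w_\theta:=\frac{h_\theta[\rho_\infty]}{f_\theta[\rho_\infty]+\varepsilon}.
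\]
This field is the gradient of the Lipschitz function $\Psi(x):=-\fint_{\Sph}\int_0^{\theta\cdot x}w_\theta(p)\,dp\,d\theta$. The quantity $\int\Psi\,d\rho_t$ converges, and its time derivative tends to $\int|V_\infty|^2d\rho_\infty$. Hence $V_\infty=0$ on the support of $\rho_\infty$.

Since $\varepsilon>0$, the functions $w_\theta$ are analytic and uniformly bounded in a common strip, so $V_\infty$ is real-analytic. If it is not identically zero, its zero set is Lebesgue-null and $\rho_\infty$ is singular.

Suppose instead that $V_\infty\equiv0$. The functions $w_\theta$ are bounded in $L^1(\R)$ and satisfy $w_{-\theta}(-p)=-w_\theta(p)$. By the Fourier slice theorem, the Fourier transform of $V_\infty$ at $\omega\theta$ is a nonzero constant times $|\omega|^{1-d}\theta\,\widehat{w_\theta}(\omega)$. It follows that $w_\theta=0$, and so $h_\theta[\rho_\infty]=0$. As $\widehat k$ does not vanish, taking Fourier transforms as in \cite[Lemma 5.10]{HSX26} gives
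\[
\Delta\rho_\infty+\nabla\cdot(\rho_\infty\nabla U)=0 .
\]
The only probability measure solving this equation is $\pi$, since the drift is smooth and $|x|^2$ is a Lyapunov function \cite[Chapter 4]{BKRS15}.
\end{proof}

\section{Comparison with the linearized flow}\label{app:compare}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $\eta\leq1$. In this proof, constants may depend on $T$ but not on $\eta$.

\textit{Estimates at a fixed time.} If $|g(y)|+|\nabla g(y)|\leq\jb y$, then
\[
|g(y)-g(y')|\leq C\jb{y'}\min(1,|y-y'|)+C|y-y'| .
\]
Integrate this against an optimal coupling of $\rho\in B_\eta$ and $\pi$, with $y'\sim\pi$. Cauchy--Schwarz gives
\begin{equation}\label{eq:growth}
\Big|\int g\,d(\rho-\pi)\Big|\leq C\sqrt\eta .
\end{equation}
By \eqref{eq:Hbound}, this applies to $H_{\theta,p}$ and its $p$-derivatives. Hence $\|h_\theta[\rho]\|_{C^2_b}+\|V(\cdot,\rho)\|_{C^2_b}\leq C\sqrt\eta$.

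Let $\rho,\rho'\in B_\eta$, $\sigma:=\rho-\rho'$, and $\delta V:=V(\cdot,\rho)-V(\cdot,\rho')$. Then
\[
\delta V(x)=-\fint_{\Sph}\theta\left(\frac{h_\theta[\sigma]}{f_\theta[\rho]+\varepsilon}-\frac{h_\theta[\rho']\,f_\theta[\sigma]}{(f_\theta[\rho]+\varepsilon)(f_\theta[\rho']+\varepsilon)}\right)(\theta\cdot x)\,d\theta .
\]
The function $h_\theta[\sigma](p)$ and its derivative are $O(\jb p\|\sigma\|)$. The function $f_\theta[\sigma]$ and its derivative are $O(\|\sigma\|)$, and $f_\theta[\rho]-f_\theta[\pi]=O(\eta)$. Therefore
\[
|\delta V|+|\nabla\delta V|\leq C\jb x\|\sigma\|,\qquad|\delta V-V_1\sigma|\leq C\sqrt\eta\,\jb x\|\sigma\| .
\]
Let $\phi$ have first and second derivatives bounded by a constant. Applying \eqref{eq:growth} to $\nabla\phi\cdot\delta V$, we obtain
\begin{equation}\label{eq:source}
\int\nabla\phi\cdot\delta V\,d\rho'=\int\phi\,d(L\sigma)+O(\sqrt\eta\,\|\sigma\|).
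\end{equation}

\textit{The flow.} Let $X_{s,t}$ be the flow of $V(\cdot,\rho_t)$ from time $s$ to time $t$. Then $\|X_{s,t}-\id\|_{C^2_b}\leq C\sqrt\eta$. Thus pushforward by $X_{s,t}$ has norm at most $1+C\sqrt\eta$ on $\Y$. Differentiating $\int\phi\circ X_{s,t}\,d\sigma_s$ in $s$ gives
\[
\int\phi\,d\sigma_t=\int\phi\circ X_{0,t}\,d\sigma_0+\int_0^t\!\!\int\nabla(\phi\circ X_{s,t})\cdot\delta V_s\,d\rho'_s\,ds .
\]
By Gr\"onwall's inequality, $\|\sigma_t\|\leq C\|\sigma_0\|$.

We apply \eqref{eq:source} to the inner integral. By \eqref{eq:Lbound}, $L\sigma_s$ has total variation at most $C\|\sigma_0\|$, so we may then replace $\phi\circ X_{s,t}$ by $\phi$ with error $O(\sqrt\eta\,\|\sigma_0\|)$. This gives, in $\Y$,
\begin{equation}\label{eq:duhamel}
\sigma_t=X_{0,t}\#\sigma_0+\int_0^tL\sigma_s\,ds+O(\sqrt\eta\,\|\sigma_0\|).
\end{equation}

Let $r_t:=X_{0,t}\#\sigma_0-\sigma_0$, so that $\|r_t\|\leq(2+C\sqrt\eta)\|\sigma_0\|$. Although $r_t$ need not be small, $Lr_t$ is. Indeed, by \eqref{eq:Hbound} with $l\leq3$, the first two derivatives of $H_{\theta,p}\circ X_{0,t}-H_{\theta,p}$ are $O(\sqrt\eta\,\jb p)$. Hence $|h_\theta[r_t](p)|\leq C\sqrt\eta\,\jb p\|\sigma_0\|$, and so $\|Lr_t\|\leq C\sqrt\eta\,\|\sigma_0\|$. Equation \eqref{eq:duhamel} becomes
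\[
\sigma_t-r_t=\sigma_0+\int_0^tL(\sigma_s-r_s)\,ds+O(\sqrt\eta\,\|\sigma_0\|).
\]
Gr\"onwall's inequality gives $\|\sigma_T-r_T-e^{TL}\sigma_0\|\leq C\sqrt\eta\,\|\sigma_0\|$. This proves \eqref{eq:compare} for small $\eta$.

\textit{The scheme.} Let $L_\theta$ be defined by \eqref{eq:L} without the average, so that $L=\fint_{\Sph}L_\theta\,d\theta$. The estimates \eqref{eq:Lbound} and \eqref{eq:source}, and the bounds on $V$ and $\delta V$, hold for each direction separately.

Index the two runs by the step number $j$, and let $v,v'$ be their velocity fields at that step. By Taylor's formula,
\[
\int\phi\,d\sigma_{j+1}=\int\phi\circ(\id+\tau v)\,d\sigma_j+\tau\int\nabla\phi\cdot(v-v')\,d\rho'_j+O(\tau^2\sqrt\eta\,\|\sigma_j\|).
\]
Let $X_{0,l}$ now denote the composition of the first $l$ update maps of the first run. Until one of the runs leaves $B_\eta$, and for $l\leq\lceil T/\tau\rceil$, the argument for \eqref{eq:duhamel} gives $\|\sigma_l\|\leq C\|\sigma_0\|$ and
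\[
\sigma_l=X_{0,l}\#\sigma_0+\tau\sum_{j<l}L\sigma_j+\mathcal M_l+O(\sqrt\eta\,\|\sigma_0\|),\qquad\mathcal M_l:=\tau\sum_{j<l}(L_{\theta_j}-L)\sigma_j .
\]

We may assume $\sigma_0\neq0$. Stopped at the first exit, $\mathcal M_l/\|\sigma_0\|$ is a martingale whose increments have norm at most $C\tau$. By \eqref{eq:Lbound}, it takes values in a compact subset of $\Y$ that does not depend on $\tau$ or on the runs. Fix $\delta>0$. On this compact set, the norm is approximated within $\delta$ by a maximum over finitely many test functions. The maximal form of Azuma's inequality, applied to each of them, gives
\[
\mathbb P\Big(\max_l\|\mathcal M_l\|>2\delta\|\sigma_0\|\Big)\leq C_\delta e^{-c\delta^2/\tau}.
\]
Outside this event, if both runs remain in $B_\eta$, we subtract $r_l=X_{0,l}\#\sigma_0-\sigma_0$ as before. The discrete Gr\"onwall inequality and $(I+\tau L)^{\lceil T/\tau\rceil}=e^{TL}+O(\tau)$ then give
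\[
\|\sigma_T-e^{TL}\sigma_0\|\leq\big(2+C(\sqrt\eta+\delta+\tau)\big)\|\sigma_0\| .
\]
Choosing $\eta$, $\delta$, and $\tau$ small completes the proof.
\end{proof}

\end{document}
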